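\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Res}{\mathcal R_\theta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{Universal Approximation by Inertial Manifold Neural Operators:\\ Optimal Latent Dimension and Unbounded Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In this paper, we determine the optimal latent dimension of the Inertial Manifold Neural Operator (IMNO) and extend its approximation theory to rollouts of unbounded length. For a dissipative PDE with an $m$-dimensional flow-normally hyperbolic inertial manifold, Xie and Rowley approximate one time step using $2m+1$ latent coordinates, assuming a continuous asymptotic phase. We show that $m$ coordinates are necessary and sufficient, and that continuity of the phase is automatic for semiflows that are Lipschitz on bounded sets. A single finite model with $m$ coordinates is accurate over any prescribed horizon, reproduces the residual with exponentially decaying error for all time, and recovers the global attractor in Hausdorff distance. After a small correction of the initial latent state, it follows each true trajectory forever. The dynamics on the manifold may be chaotic and nonhyperbolic. An example shows that the correction can in general be neither omitted nor chosen continuously.

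\section{Introduction}
Dissipation often leaves only finitely many active degrees of freedom in a partial differential equation. Inertial manifold theory makes this precise: all solutions are drawn exponentially fast to an invariant manifold of some finite dimension $m$ \cite{FST}. Under flow-normal hyperbolicity, each solution also has an asymptotic phase, a point of the manifold whose trajectory it approaches \cite{Rob,RT}.

Neural operators approximate evolution maps directly between function spaces, and the Fourier Neural Operator (FNO) is universal on compact sets \cite{KLM}. Xie and Rowley \cite{XR} combined these two ideas in IMNO, which advances the asymptotic phase with a latent model and the remainder with a conditioned FNO. Their Theorem~1 states that both components can be approximated over one time step if the asymptotic phase map is continuous. Its proof uses the Menger--N\"obeling theorem and latent dimension $d_h\ge 2m+1$. This leaves open how small the latent space can be, and what happens in the long rollouts for which the architecture was designed.

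On the first question, the bound $2m+1$ also appears in autoencoder model reduction \cite{Bal}. Floryan and Graham \cite{FG} use several charts to avoid the doubling of dimension. Kvalheim and Sontag \cite{KS} show that, for a compact $m$-manifold, latent dimension $m$ suffices outside a set of small measure, but that uniform reconstruction is then impossible if the manifold is closed. On the second question, time-uniform guarantees such as those of \cite{HR,Bis,LM} rely on stability of the target system, on attracting periodic orbits, or on resets of the state.

We address both questions with one construction. We first prove that every compact subset of a flow-normally hyperbolic inertial manifold embeds in $\R^m$, although the manifold need not be a graph or even homeomorphic to $\R^m$. The proof doubles a trapping region and applies the topological Poincar\'e theorem. In the resulting coordinates, a small oscillation of the latent map makes its orbits shadow every true orbit. Finally, we build a residual operator that follows the transient and then switches itself to a contraction.

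Section 2 fixes the setting. Section 3 states the approximation theorem, and Section 4 shows in which respects it is sharp. Section 5 concludes. The proofs are given in the appendices.

\section{Background}
\subsection{Problem Setting}
Let $H=H^s(\T^d;\R^c)$, $s\ge0$, with norm $\|\cdot\|$. We consider a PDE generating a jointly continuous semiflow $S(t)$ on $H$, and write $\G=S(\Delta t)$. We call it \emph{dissipative} if it has a global attractor $\A$, that is, a compact set with $S(t)\A=\A$ that attracts bounded sets. We also suppose that each $S(t)$ is Lipschitz on bounded sets. This is the usual situation for dissipative semilinear parabolic equations; Remark~\ref{rem:compare} covers the case where it fails.

\subsection{Inertial Manifolds and Asymptotic Completeness}
Manifolds have no boundary and carry the subspace topology. As in \cite[Section 2.4.2]{XR}, exponential attraction is understood to be uniform on bounded sets.

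\begin{definition}[Flow-normally hyperbolic inertial manifold]
A positively invariant Lipschitz manifold $\M\subset H$ of dimension $1\le m<\infty$ is a flow-normally hyperbolic inertial manifold if there are $0\le\gamma<\mu$ such that, for $t\ge0$ and every bounded $B\subset H$,
\begin{align}
\dist(S(t)u,\M)&\le C_Be^{-\mu t}, && u\in B,\label{eq:attr}\\
\|y-z\|&\le Ce^{\gamma t}\|S(t)y-S(t)z\|, && y,z\in\M.\label{eq:back}
\end{align}
\end{definition}

Such manifolds are asymptotically complete \cite{Rob}, and like \cite{XR} we take this as part of the setting: each $u\in H$ has an asymptotic phase $\Pi u\in\M$ with
\begin{equation}\label{eq:track}
\|S(t)u-S(t)\Pi u\|\le C(u)e^{-\mu t},\qquad t\ge0.
\end{equation}
The exact manifold component at step $n$ is $\Pi\G^nu$, and the exact residual is
\[
r_n(u):=\G^nu-\Pi\G^nu .
\]
In \cite{XR}, continuity of $\Pi$ is a separate hypothesis, justified under additional spectral-gap conditions. A telescoping argument of the kind used in \cite{Rob} shows that it is redundant.

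\begin{proposition}[Continuity of the asymptotic phase]\label{prop:phase}
The map $\Pi$ is continuous. For every bounded $B\subset H$, one has $\sup_{u\in B}\|r_n(u)\|=O(e^{-\mu n\Delta t})$.
\end{proposition}

\subsection{Inertial Manifold Neural Operators}
We use the model class of \cite[Appendix A.1]{XR}. The encoder $E_\theta:H\to\R^{d_h}$ applies a multilayer perceptron (MLP) to finitely many Fourier coefficients. The decoder $D_\theta:\R^{d_h}\to H$ produces finitely many Fourier coefficients with an MLP. The latent map is $F_\theta(h)=h+\Delta t\,f_\theta(h)$, with $f_\theta$ an MLP. The residual operator $\Res(v,h)$ consists of a pointwise lifting of $(v(x),x)$, hidden layers
\[
z\mapsto\sigma\bigl(W_\ell z+\beta_\ell(h)+\mathcal K_\ell z\bigr),
\]
and a pointwise projection. Here $\beta_\ell$ is affine and $\mathcal K_\ell$ is a Fourier multiplier with finitely many modes. We fix a smooth, globally Lipschitz, nonpolynomial activation $\sigma$, for example GeLU or $\tanh$.

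Given $u\in H$ and an initial latent state $h_0$, the rollout is
\begin{gather*}
h_{n+1}=F_\theta(h_n),\qquad u^M_n=D_\theta(h_n),\\
u_0^R=u-u_0^M,\qquad u^R_{n+1}=\Res(u^R_n,h_{n+1}),\qquad u_n=u_n^M+u_n^R.
\end{gather*}
Unless stated otherwise, $h_0=E_\theta(u)$. We measure the two components separately:
\[
\err_n(u):=\|u_n^M-\Pi\G^nu\|+\|u_n^R-r_n(u)\|\ \ge\ \|u_n-\G^nu\|.
\]
In this notation, \cite[Theorem 1]{XR} gives $\sup_{u\in K}\err_1(u)<\eps$ for compact $K$.

\section{Universal Approximation with Optimal Latent Dimension}

\begin{theorem}[Universal approximation of IMNO rollouts with $d_h=m$]\label{thm:main}
Suppose that a dissipative PDE has a flow-normally hyperbolic inertial manifold $\M$ of dimension $m$. Let $K\subset H$ be compact. There are a compact set $X\subset\M$ containing $\Pi(K)\cup\A$ and a topological embedding $E:X\to\R^m$ with the following property. For all $\eps>0$, $T\in\mathbb N$ and $0\le\nu<\mu$, there is an IMNO with $d_h=m$ that satisfies:
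\begin{enumerate}
\item \textup{(Prescribed horizon.)} $\err_n(u)\le\eps$ for all $u\in K$ and $0\le n\le T$.
\item \textup{(Residual for all time.)} $\|u_n^R-r_n(u)\|\le\eps e^{-\nu n\Delta t}$ for all $u\in K$ and $n\ge0$.
\item \textup{(Consistency for all time.)} $\|u_{n+j}-\G^ju_n\|\le\eps$ for all $u\in K$, $n\ge0$ and $0\le j\le T$.
\item \textup{(Attractor.)} The set $\Lambda=E(X)$ contains $E_\theta(K)$ and $F_\theta(\Lambda)$. The learned attractor $D_\theta\bigl(\bigcap_{n}F_\theta^n(\Lambda)\bigr)$ is within Hausdorff distance $\eps$ of $\A$.
\item \textup{(Shadowing.)} For every $u\in K$ there is $h^*(u)\in\Lambda$ such that the rollout with $h_0=h^*(u)$ has $\err_n(u)\le\eps$ for all $n\ge0$. Both $h^*(u)$ and $E_\theta(u)$ are within $\eps$ of $E(\Pi u)$.
\end{enumerate}
Moreover, let $\mathbb P$ be a Borel probability measure on $K$, let $T'\in\mathbb N$, and let $\zeta>0$. By changing the encoder alone, one can keep statements 1--5 and also obtain
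\begin{equation}\label{eq:prob}
\mathbb P\Bigl\{u:\max_{0\le n\le T'}\err_n(u)\le\eps\Bigr\}\ge1-\zeta .
\end{equation}
\end{theorem}

Appendix A contains the proofs of Proposition~\ref{prop:phase} and Theorem~\ref{thm:main}.

\begin{remark}[Comparison with the one-step theorem]\label{rem:compare}
Statement 1 with $T=1$ is the conclusion of \cite[Theorem 1]{XR}, with $m$ in place of $2m+1$ and without the hypothesis on $\Pi$. The Lipschitz property of $S(t)$ is used only for Proposition~\ref{prop:phase}. If it is dropped and $\Pi$ is assumed continuous, as in \cite{XR}, our proof gives all of Theorem~\ref{thm:main} with $\nu=0$.
\end{remark}

\begin{remark}[Manifolds that are not graphs]
If $\M$ is a graph over $m$ modes, those modes provide the chart $E$. The hypotheses allow other topologies. Let $W$ be the interior of a Mazur $4$-manifold \cite{Maz}. It is not homeomorphic to $\R^4$, but we can identify $W\times\R$ smoothly with $\R^5$. Take a vector field on $W$ that vanishes on a compact core and points inward along the collar. After multiplication by a rapidly decaying positive function, it is the restriction to $W\times\{0\}$ of a globally $\gamma$-Lipschitz field on $\R^5$. Let the second factor decay at a rate $\mu>\gamma$, and use the resulting field on $\R^5$ in equation \eqref{eq:example} below, with $\kappa$ large. Then $W\times\{0\}$ is a flow-normally hyperbolic inertial manifold.
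\end{remark}

\section{Sharpness}

\begin{theorem}[Limits of IMNO approximation]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:main}, suppose that $K$ contains a nonempty open subset of $\M$. Then there is $\eps_0>0$ such that every IMNO with $d_h<m$ has $\sup_{u\in K}\err_1(u)\ge\eps_0$.
\item There are a PDE as in Theorem~\ref{thm:main} with $m=5$, a compact set $K$ and $\eps_0>0$ for which both of the following hold.
\begin{enumerate}
\item No IMNO, of any latent dimension, has $\err_n(u)\le\eps_0$ for all $u\in K$ and $n\ge0$.
\item Fix any $F_\theta,D_\theta$ with $d_h=m$ and any compact $\Lambda\subset\R^m$. Then there is $T$ such that every continuous map $K\to\Lambda$, used as the encoder, gives $\|u_n^M-\Pi\G^nu\|>\eps_0$ for some $u\in K$ and $0\le n\le T$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Appendix B contains the proof. Part 1 is the Borsuk--Ulam obstruction of \cite[Theorem 1]{KS}. Together with Theorem~\ref{thm:main}, it shows that the least latent dimension for universality equals $m$ for \emph{every} PDE in the class. By part 2, one cannot in general take $T=\infty$ in statement 1, choose $h^*$ continuously in statement 5, or remove the exceptional set in \eqref{eq:prob}.

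\section{Conclusion}
IMNO needs exactly as many latent coordinates as the inertial manifold has dimensions. At this size it can remain consistent with the PDE indefinitely, reproduce the decay of the residual and the attractor, and shadow every true trajectory.

These results concern expressive power. They give no bounds on network size and do not address training. The correction $h^*(u)$ depends on the whole future of $u$, so it is not a method for forecasting chaos. The latent map we construct also oscillates on a fine scale. It would be interesting to know whether statement 5 can be achieved with an invertible latent map.

\section*{Appendix}
\subsection*{A. Proof of the Universal Approximation Theorem}
Section A.1 treats the asymptotic phase. Section A.2 constructs the chart and the residual operator. Section A.3 constructs the latent map and combines the estimates.

\subsubsection*{A.1 Basic settings and properties}
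Let $P_N$ be the orthogonal projection onto the modes $|k|_\infty\le N$. It converges to the identity uniformly on compact subsets of $H$. We normalize the Sobolev norms so that $\|\cdot\|\le\|\cdot\|_{H^{s+1}}$. In Appendix A, $|\cdot|$ is the maximum norm on $\R^m$.

By \eqref{eq:back}, each $S(t)$ is injective on $\M$. Since $\gamma<\mu$, it also follows that the point $\Pi u$ in \eqref{eq:track} is unique. Hence $\Pi$ fixes $\M$ pointwise and commutes with $S(t)$.

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
Choose a multiple $t_0$ of $\Delta t$ so large that $\kappa=Ce^{\gamma t_0}$ and $q=e^{-\mu t_0}$ satisfy $\kappa q<1$. Put $\Phi=S(t_0)$. For $u\in B$, choose $y_n\in\M$ with $\|\Phi^nu-y_n\|\le2C_Bq^n$. All these points lie in one bounded set, on which $\Phi$ is Lipschitz. Thus $\|\Phi y_n-y_{n+1}\|\le C_1q^n$, with $C_1$ independent of $u\in B$. By \eqref{eq:back}, the numbers $e_n=\|y_n-\Phi^n\Pi u\|$ satisfy $e_n\le\kappa(e_{n+1}+C_1q^n)$. Iteration gives
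\[
e_n\le\kappa^je_{n+j}+\frac{\kappa C_1}{1-\kappa q}\,q^n .
\]
By \eqref{eq:track}, $e_{n+j}\le(2C_B+C(u))q^{n+j}$, so the first term vanishes as $j\to\infty$. Therefore $\|\Phi^nu-\Phi^n\Pi u\|\le C_2q^n$ uniformly on $B$. Since $\G$ is Lipschitz on bounded sets, the bound on $r_n$ follows. For $u,v\in B$,
\[
\|\Pi u-\Pi v\|\le\kappa^n\|\Phi^n\Pi u-\Phi^n\Pi v\|\le2C_2(\kappa q)^n+\kappa^n\|\Phi^nu-\Phi^nv\|.
\]
Letting first $v\to u$ and then $n\to\infty$ proves continuity.
\end{proof}

Thus $\M$ is a retract of $H$, so it is closed and contractible. Applying \eqref{eq:attr} with $B=\A$ gives $\A\subset\M$. With $\vartheta=e^{-\nu\Delta t}$, we have
\begin{equation}\label{eq:decay}
\vartheta^{-n}\sup_{u\in K}\|r_n(u)\|\to0 .
\end{equation}
In the situation of Remark~\ref{rem:compare}, \eqref{eq:decay} holds with $\vartheta=1$, because $\mathrm{id}-\Pi$ is continuous and vanishes on the compact attracting set $\A$.

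\subsubsection*{A.2 Preliminary lemmas}
We begin with the known approximation tools that we need.

\begin{lemma}[Standard tools]\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[(i)] \cite{Dug} A continuous map from a closed subset of a metric space to a Banach space has a continuous extension with values in the convex hull of its range.
\item[(ii)] \cite[Lemma 3]{XR} Let $g$ be a continuous map between metric spaces, $Z$ compact and $\eta>0$. There is $\delta>0$ such that $d(g(y),g(z))<\eta$ whenever $z\in Z$ and $d(y,z)<\delta$.
\item[(iii)] \cite[Lemmas 4 and 5]{XR} Encoders are uniformly dense in $C(K;\R^m)$. For compact $\Lambda\subset\R^m$, decoders are uniformly dense in $C(\Lambda;H)$.
\item[(iv)] \cite[Theorems 3.1 and 4.1]{Pin} On compact sets, MLPs with one hidden layer approximate continuous functions uniformly, and $C^1$ functions together with their first derivatives.
\end{enumerate}
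\end{lemma}

The next lemma replaces the Menger--N\"obeling theorem. It combines two classical ideas: Lyapunov level sets as cross-sections \cite{Wil}, and doubling a contractible manifold \cite{Maz}. We use the topological Poincar\'e theorem, which states that a closed topological manifold homotopy equivalent to $\mathbb S^m$ is homeomorphic to $\mathbb S^m$. This is classical for $m\le2$, and is due to Perelman for $m=3$ \cite{MT}, Freedman for $m=4$ \cite{Fre}, and Newman for $m\ge5$ \cite{New}.

\begin{lemma}[A single chart of dimension $m$]\label{lem:chart}
For every compact $Y\subset\M$, there is a compact $X\subset\M$ that embeds in $\R^m$ and whose interior in $\M$ contains $Y\cup\A\cup\G(X)$.
\end{lemma}

\begin{proof}
We work inside $\M$. By invariance of domain, each $S(t):\M\to\M$ is an open embedding.

\medskip\noindent\textbf{Step 1: A contractible trapping region.}
Define
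\[
V_0(y)=\sup_{t\ge0}\dist(S(t)y,\A),\qquad V(y)=V_0(y)+\int_0^\infty e^{-t}V_0(S(t)y)\,dt .
\]
Both functions are continuous, since $\A$ attracts compact neighborhoods uniformly. They vanish exactly on $\A$, and along each orbit they are nonincreasing and tend to zero. If $V(S(r)y)=V(y)$ for some $r>0$, then $V_0(S(t+r)y)=V_0(S(t)y)$ for all $t\ge0$, which forces $V_0(y)=0$. So $V$ decreases strictly outside $\A$.

The manifold is locally compact, and $S(1)\M$ is an open neighborhood of $\A$. Since $V\ge\dist(\cdot,\A)$, we can fix $\ell>0$ such that $\Omega=\{V\le\ell\}$ is compact and contained in $S(1)\M$. By strict monotonicity, the first entrance time $t(y)$ into $\Omega$ is continuous. Hence $y\mapsto S(t(y))y$ retracts $\M$ onto $\Omega$, and $\Omega$ is contractible.

The level set $\Sigma=\{V=\ell\}$ is nonempty. Otherwise connectedness would give $\M=\Omega$, a contractible closed manifold of positive dimension, which is impossible.

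\medskip\noindent\textbf{Step 2: A collar.}
Define the continuous map
\[
\varphi:\Sigma\times[-\tfrac12,\tfrac12]\to\M,\qquad\varphi(y,t)=S(1+t)S(1)^{-1}y .
\]
If $\varphi(y,t)=\varphi(y',t')$ with $t\ge t'$, injectivity of the semiflow gives $S(t-t')y=y'$. Both points lie in $\Sigma$, so $t=t'$ and $y=y'$. By compactness, $\varphi$ is an embedding.

A point $z$ satisfies $V(z)>\ell>V(S(1)z)$ exactly when $S(1-r)z\in\Sigma$ for some $r\in(0,1)$. By injectivity, this means that $z=S(r)S(1)^{-1}y$ with $y\in\Sigma$. Therefore
\[
\varphi\bigl(\Sigma\times(-\tfrac12,\tfrac12)\bigr)=S(\tfrac12)\{z:V(z)>\ell>V(S(1)z)\},
\]
which is open in $\M$. In particular, $\Sigma\times(-\frac12,\frac12)$ is an $m$-manifold, whether or not $\Sigma$ is a manifold. Also, $\varphi(y,t)\in\Omega$ exactly when $t\ge0$.

\medskip\noindent\textbf{Step 3: The double is a sphere.}
Glue two copies of $\Omega$ along $\Sigma$ to obtain a compact connected Hausdorff space $\widehat\Omega$. Away from $\Sigma$ it consists of two copies of the open set $\{V<\ell\}$. Near $\Sigma$ it is homeomorphic to $\Sigma\times(-\frac12,\frac12)$. So $\widehat\Omega$ is a closed $m$-manifold. If $m=1$, it is a circle.

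Let $m\ge2$. Enlarging each copy of $\Omega$ by the collar in the other copy covers $\widehat\Omega$ by two contractible open sets $U_+,U_-$. Consequently all cup products of classes of positive degree vanish. Poincar\'e duality then gives $H^j(\widehat\Omega;\mathbb Z/2)=0$ for $0<j<m$. By Mayer--Vietoris, $U_+\cap U_-$ is connected. By van Kampen's theorem, $\widehat\Omega$ is simply connected, and hence orientable. The duality argument now applies over every field, so $\widehat\Omega$ has the integral homology of $\mathbb S^m$. By the Hurewicz and Whitehead theorems it is a homotopy sphere, and by the Poincar\'e theorem it is homeomorphic to $\mathbb S^m$.

In all cases $\Omega$ is a proper subset of an $m$-sphere, so it embeds in $\R^m$.

\medskip\noindent\textbf{Step 4: Enlarging the region.}
Put $U=\{V<\ell\}$, so that $\A\cup\G(\Omega)\subset U$. Choose $J$ with $\G^J(Y)\subset U$. Pick a compact neighborhood $X_0\subset\G^{-J}(U)$ of $Y$. For $j=1,\dots,J$, pick a compact neighborhood $X_j\subset\G^{-(J-j)}(U)$ of $\G(X_{j-1})$. The interior of $X=\Omega\cup X_0\cup\dots\cup X_J$ contains $Y\cup\A\cup\G(X)$, and $\G^J$ embeds $X$ in $\Omega$.
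\end{proof}

Uniform approximation alone cannot give a residual error that tends to zero. We therefore refine the analysis--synthesis construction of \cite{KLM} so that it yields an exact contraction near $v=0$.

\begin{lemma}[Residual operators that contract near zero]\label{lem:fno}
Let $\rho_*:H\times\R^m\to P_NH$ be continuous, with $\rho_*(v,h)=0$ for $\|v\|\le b$, where $b>0$. Let $Z\subset H$ and $\Lambda\subset\R^m$ be compact, and let $\eta,\kappa>0$. There is a residual operator with three hidden layers such that, for all $h\in\Lambda$,
\[
\|\Res(v,h)-\rho_*(v,h)\|_{H^{s+1}}\le\eta\quad(v\in Z),\qquad\|\Res(v,h)\|\le\kappa\|v\|\quad(\|v\|\le b/2).
\]
\end{lemma}

\begin{proof}
We may assume $0\in Z$. For large $N'$, the map $\rho_*(P_{N'}v,h)$ is uniformly close to $\rho_*(v,h)$ on $Z\times\Lambda$. Let $a(v)$ be the coordinate vector of $P_{N'}v$ in an $H$-orthonormal basis, so that $|a(v)|_2\le\|v\|$. Mollification gives a smooth $P_NH$-valued map $\psi(a,h)$ that vanishes for $|a|_2\le7b/8$, with $\psi(a(v),h)$ as close as desired to $\rho_*(v,h)$ on $Z\times\Lambda$. Below, $v$ ranges over a fixed ball containing $Z$ and $\{\|v\|\le b\}$. The lifting returns $(v(x),x)$.

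The first pre-activation can be any affine function of $(P_{N'}v(x),x)$, which ranges over a bounded set. Each $a_j(v)$ is the spatial mean of $P_{N'}v\cdot\phi_j$ for a trigonometric polynomial $\phi_j$. By Lemma~\ref{lem:tools}(iv), affine readouts of the first layer approximate these products uniformly. Their means define a Lipschitz map $\tilde a(v)$ that is arbitrarily close to $a(v)$; we require in particular $|\tilde a(v)-a(v)|_2\le b/4$. Further neurons, depending only on $x$, give a uniform approximation $\tilde x(x)$ of $x$. Fix this layer.

Using the zero mode of $\mathcal K_2$ to take means, the second pre-activation can be any affine function of $(\tilde a(v),h,\tilde x(x))$. Choose the second layer and an affine readout to approximate $(a,h,x)\mapsto\psi(a,h)(x)$ in $C^1$ on a large compact box. Let $p(v,h)\in P_NH$ be the result of applying $P_N$ to this readout. It is arbitrarily close to $\psi(a(v),h)$. If $\|v\|\le b/2$, then $|\tilde a(v)|_2\le3b/4$, and $\nabla_a\psi$ vanishes on this ball. The Lipschitz constant of $\tilde a$ is already fixed. Hence that of $p(\cdot,h)$ on $\{\|v\|\le b/2\}$ can be made arbitrarily small, uniformly in $h\in\Lambda$.

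Choose $t_0$ with $\sigma'(t_0)\ne0$. With $W_3=0$ and an affine projection, the third layer produces
\[
\mathcal N(v,h)=\frac{\sigma(t_0+\delta\,p(v,h))-\sigma(t_0)}{\delta\,\sigma'(t_0)} .
\]
As $\delta\to0$, the right-hand side, as a function of $p$, converges to the inclusion $P_NH\to H^{s+1}$ in $C^1$ on bounded sets. So we can arrange that $\mathcal N$ is within $\eta/2$ of $\rho_*$ on $Z\times\Lambda$, and that $\mathcal N(\cdot,h)$ is $\kappa$-Lipschitz on $\{\|v\|\le b/2\}$. Finally, set $\Res(v,h)=\mathcal N(v,h)-\mathcal N(0,h)$. The second term is computed by a parallel copy of the channels with zero weights on $v$.
\end{proof}

The next lemma controls the residual for all time. Errors move the learned residual off the set on which the exact residual map is known to decay. To deal with this, we store a step counter of very small amplitude in one high Fourier mode, and use it to end the transient.

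\begin{lemma}[Residual approximation for all time]\label{lem:res}
For every $\eps>0$ there are $T_0\ge1$ and $\eta\in(0,\eps]$ such that $\sup_K\|r_n\|\le\eps$ for $n\ge T_0$, and the following holds. For every decoder $D_\theta$ and compact $\Lambda\subset\R^m$, there is a residual operator $\Res$ with this property. If $u\in K$ and $(h_n)_{n\ge0}\subset\Lambda$ satisfy
\[
\|D_\theta(h_n)-\Pi\G^nu\|\le\eta\qquad(0\le n\le T_0),
\]
then the sequence $v_0=u-D_\theta(h_0)$, $v_{n+1}=\Res(v_n,h_{n+1})$ satisfies $\|v_n-r_n(u)\|\le\eps\vartheta^n$ for all $n\ge0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The exact residual map.}
By \eqref{eq:decay}, choose $T_0$ with $\sup_K\|r_n\|\le\eps\vartheta^n/2$ for $n\ge T_0$. The map $w\mapsto(w-\Pi w,\Pi\G w)$ is continuous, and it is injective because $\Pi\G=\G\Pi$ and $\G|_\M$ is injective. So, as in \cite{XR}, the formula
\[
\rho(w-\Pi w,\Pi\G w)=\G w-\Pi\G w,\qquad w\in\textstyle\bigcup_{n<T_0}\G^n(K),
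\]
defines a continuous map on a compact subset of $H\times H$. Positive invariance of $\M$ allows us also to set $\rho(0,y)=0$ for all $y\in H$. By Lemma~\ref{lem:tools}(i), extend $\rho$ continuously to $H\times H$. Its range is precompact, since it lies in the convex hull of a compact set.

Apply Lemma~\ref{lem:tools}(ii) $T_0$ times, working backward in time. This gives $\eta\in(0,\eps]$ such that, for every $u\in K$, the conditions
\[
\|v_0-r_0(u)\|\le\eta,\qquad\|y_n-\Pi\G^nu\|\le\eta,\qquad\|v_n-\rho(v_{n-1},y_n)\|\le3\eta\qquad(1\le n\le T_0)
\]
imply
\begin{equation}\label{eq:finite}
\|v_n-r_n(u)\|\le\eps\vartheta^{T_0}\qquad(0\le n\le T_0).
\end{equation}

\medskip\noindent\textbf{Step 2: Adding the counter.}
Now fix $D_\theta$ and $\Lambda$. Choose $0<b\le\min\{\eta,\eps\vartheta^{T_0+1}\}$ such that $\|\rho(v,D_\theta(h))\|\le\eta$ for $\|v\|\le3b$ and $h\in\Lambda$. Choose $N$ with $\|\rho-P_N\rho\|\le\eta$ everywhere. Put
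\[
\alpha=\frac{b}{2(T_0+3)},\qquad\xi=\frac1{3(T_0+1)},\qquad Z_0=\{u-D_\theta(h):u\in K,\ h\in\Lambda\}.
\]
Since $Z_0$ is compact, there is a unit trigonometric polynomial $e\perp P_NH$ such that the counter $\tau(v)=|\langle v,e\rangle|/\alpha$ is at most $\xi$ on $Z_0$. Choose continuous functions $\chi_i:[0,\infty)\to[0,1]$ with
\begin{align*}
\chi_0&=0\text{ on }[0,b], &\chi_0&=1\text{ on }[2b,\infty),\\
\chi_1&=0\text{ on }[0,2b], &\chi_1&=1\text{ on }[3b,\infty),\\
\chi_2&=1\text{ on }[0,T_0-\tfrac23], &\chi_2&=0\text{ on }[T_0-\tfrac13,\infty),
\end{align*}
and define
\begin{equation}\label{eq:rhostar}
\rho_*(v,h)=\chi_1(\|v\|)\chi_2(\tau(v))\,P_N\rho(v,D_\theta(h))+\alpha\chi_0(\|v\|)\min\{\tau(v)+1,T_0+2\}\,e .
\end{equation}
This map is continuous, bounded and band-limited, and it vanishes for $\|v\|\le b$. Let $Z$ be the union of $Z_0$ and the closed ball in $H^{s+1}$ of radius $\xi\alpha+\sup\|\rho_*\|_{H^{s+1}}$ about zero. It is compact in $H$. Take $\Res$ from Lemma~\ref{lem:fno}, with tolerance $\xi\alpha$ and $\kappa=\vartheta$. Then $\Res(Z\times\Lambda)\subset Z$, so the approximation estimate applies at every step.

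\medskip\noindent\textbf{Step 3: The rollout.}
The first term of \eqref{eq:rhostar} is orthogonal to $e$. Therefore
\begin{equation}\label{eq:clock}
\bigl|\tau(v_{n+1})-\chi_0(\|v_n\|)\min\{\tau(v_n)+1,T_0+2\}\bigr|\le\xi .
\end{equation}
It follows that $\tau(v_n)\le n+(n+1)\xi\le n+\frac13$ for $n\le T_0$. For $n<T_0$ we thus have $\chi_2(\tau(v_n))=1$. The truncation $P_N$ and the cutoff $\chi_1$ each cost at most $\eta$, so
\[
\|v_{n+1}-\rho(v_n,D_\theta(h_{n+1}))\|\le2\eta+\alpha(T_0+3)\le3\eta .
\]
Also $\|v_0-r_0(u)\|=\|D_\theta(h_0)-\Pi u\|\le\eta$. Hence \eqref{eq:finite} proves the claim for $n\le T_0$.

The first term of \eqref{eq:rhostar} vanishes at $v_{n_*}$ for some $n_*\le T_0$. This is clear if $\|v_n\|\le2b$ for some $n<T_0$. Otherwise \eqref{eq:clock} gives $\tau(v_{T_0})\ge T_0-T_0\xi\ge T_0-\frac13$, and we take $n_*=T_0$. In either case $\|v_{n_*+1}\|\le\alpha(T_0+3)=b/2$, and from then on $\|v_{n+1}\|\le\vartheta\|v_n\|$. For $n>T_0$ we obtain
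\[
\|v_n-r_n(u)\|\le\tfrac b2\vartheta^{n-T_0-1}+\tfrac\eps2\vartheta^n\le\eps\vartheta^n.\qedhere
\]
\end{proof}

\subsubsection*{A.3 Main Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 0: Target maps.}
Apply Lemma~\ref{lem:chart} with $Y=\Pi(K)$ to obtain $X$ and $E$. Put
\[
\Lambda=E(X),\qquad D=E^{-1},\qquad F=E\circ\G\circ D,\qquad h(u)=E(\Pi u).
\]
Then $D(F^nh(u))=\Pi\G^nu$. By invariance of domain, the compact set $\Lambda_0=h(K)\cup F(\Lambda)$ lies in the interior of $\Lambda$ in $\R^m$. It contains $F(\Lambda_0)$ and $E(\A)$.

\medskip\noindent\textbf{Step 1: Error budgets.}
The set $\widetilde K=X\cup\bigcup_{n\ge0}\G^n(K)$ is compact, since $\A\subset X$ attracts $K$. Choose $\eps_1\in(0,\eps/8]$ such that
\begin{equation}\label{eq:e1}
z\in\widetilde K,\quad\|z'-z\|\le3\eps_1\quad\Longrightarrow\quad\|\G^jz'-\G^jz\|\le\eps/2\qquad(0\le j\le T).
\end{equation}
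Lemma~\ref{lem:res}, with tolerance $\eps_1$, gives $T_0$ and $\eta\le\eps_1$. Choose $T_1\ge T_0+T$ with $\dist(\G^{T_1}z,\A)\le\eps_1$ for all $z\in X$. Choose a decoder with $\|D_\theta-D\|\le\eta/2$ on $\Lambda$, and take $\Res$ from Lemma~\ref{lem:res}.

Choose $\delta\in(0,\eps/2]$ such that the closed $5\delta$-neighborhood of $\Lambda_0$ lies in $\Lambda$. By uniform continuity of $F$ and $D$, we may also require the following. Whenever $p,h_0,\dots,h_{T_1}\in\Lambda$ satisfy $|h_0-p|\le2\delta$ and $|h_{j+1}-F(h_j)|\le5\delta$, we have
\begin{equation}\label{eq:pseudo}
\|D_\theta(h_j)-\G^jD(p)\|\le\eta\qquad(0\le j\le T_1).
\end{equation}
The case $j=0$ says that
\begin{equation}\label{eq:zero}
p,p'\in\Lambda,\quad|p'-p|\le2\delta\quad\Longrightarrow\quad\|D_\theta(p')-D(p)\|\le\eta .
\end{equation}
Finally, choose any encoder with $|E_\theta-h|\le2\delta$ on $K$.

\medskip\noindent\textbf{Step 2: Latent dynamics.}
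We perturb $F$ so that small cubes cover one another. This idea comes from proofs that shadowing is $C^0$-generic \cite{PP,KMOP}. Choose $b\in(0,\delta/3]$ such that $|F(p')-F(p)|\le\delta$ whenever $p,p'\in\Lambda$ and $|p'-p|\le3b$. Define
\[
F_*(p)_i=F(p)_i+4\delta\sin\frac{\pi p_i}{2b},\qquad i=1,\dots,m,
\]
and choose $f_\theta$ so that $|F_\theta-F_*|\le\delta$ on $\Lambda$. Then $|F_\theta-F|\le5\delta$ on $\Lambda$, and so $F_\theta(\Lambda)\subset\Lambda$.

For each $p\in\Lambda_0$, fix $k\in4b\mathbb Z^m$ with $|k-p|\le2b$, and put $I(p)=k+[-b,b]^m$. Every point of this cube is within $3b\le\delta$ of $p$, so $I(p)\subset\Lambda$. We claim that
\begin{equation}\label{eq:cover}
F_\theta(I(p))\supset I(F(p)).
\end{equation}
Fix $y\in I(F(p))$. For $p'\in I(p)$, we have $|F(p')-y|\le2\delta$. On the face $p'_i=k_i\pm b$, the sine equals $\pm1$, so
\[
\pm\bigl(F_\theta(p')-y\bigr)_i\ge4\delta-\delta-2\delta>0 .
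\]
By the Poincar\'e--Miranda theorem, a continuous map on a cube with these signs on opposite faces has a zero. This proves \eqref{eq:cover}.

\medskip\noindent\textbf{Step 3: Statements 1--3.}
Let $u\in K$, and let $h_0$ be any point with $|h_0-h(u)|\le2\delta$. The latent orbit stays in $\Lambda$. By \eqref{eq:pseudo}, $\|u_n^M-\Pi\G^nu\|\le\eta$ for $n\le T_1$. Lemma~\ref{lem:res} then gives
\begin{equation}\label{eq:resall}
\|u_n^R-r_n(u)\|\le\eps_1\vartheta^n\qquad(n\ge0).
\end{equation}
Statements 1 and 2 follow.

For statement 3, put $z=\G^nu$ if $n\le T_0$, and $z=D(h_n)$ if $n>T_0$. In both cases $z\in\widetilde K$ and
\[
\|u_{n+j}-\G^jz\|\le3\eps_1\qquad(0\le j\le T).
\]
In the first case this holds because $n+j\le T_1$. In the second, it follows from \eqref{eq:pseudo} with $p=h_n$ and the bound $\|u^R_{n+j}\|\le2\eps_1$. Applying \eqref{eq:e1} with $z'=u_n$ gives $\|u_{n+j}-\G^ju_n\|\le3\eps_1+\eps/2\le\eps$.

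\medskip\noindent\textbf{Step 4: Statements 4 and 5.}
Let $\Lambda_\theta=\bigcap_nF_\theta^n(\Lambda)$. Each point of $\Lambda_\theta$ lies in $F_\theta^{T_1}(\Lambda)$. By \eqref{eq:pseudo}, it decodes to within $\eta+\eps_1\le\eps$ of $\A$. Conversely, each $z\in\A$ has backward orbits of every length in $\A$. Iterating \eqref{eq:cover} gives $I(E(z))\subset\Lambda_\theta$. By \eqref{eq:zero}, this cube decodes to within $\eta$ of $z$. This proves statement 4.

For $u\in K$, put $p_n=F^nh(u)$. By \eqref{eq:cover}, the nested compact sets
\[
\{p\in I(p_0):F_\theta^j(p)\in I(p_j)\text{ for }0\le j\le n\}
\]
are nonempty. Choose $h^*(u)$ in their intersection. Then
\begin{equation}\label{eq:shadow}
|F_\theta^nh^*(u)-F^nh(u)|\le\delta\qquad(n\ge0).
\end{equation}
By \eqref{eq:zero}, the manifold error of this rollout is at most $\eta$ for all $n$. Estimate \eqref{eq:resall} applies to $h_0=h^*(u)$. This proves statement 5.

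\medskip\noindent\textbf{Step 5: Changing only the encoder.}
The set
\[
O=\{(u,p)\in K\times\R^m:|F_\theta^n(p)-F^nh(u)|<2\delta\text{ for }0\le n\le T'\}
\]
is open. By \eqref{eq:shadow}, it contains $(u,h^*(u))$ for every $u\in K$. By compactness of $K$ and inner regularity of $\mathbb P$, there are finitely many disjoint compact sets $K_i\subset K$, of total measure at least $1-\zeta$, and points $q_i$ with $K_i\times\{q_i\}\subset O$. The function equal to $q_i-h(u)$ on $K_i$ extends to a continuous $g:K\to\R^m$ with $\max_K|g|<2\delta$. An encoder sufficiently close to $h+g$ satisfies $|E_\theta-h|\le2\delta$ on $K$, so statements 1--5 still hold. It also satisfies $(u,E_\theta(u))\in O$ on $\bigcup_iK_i$. Now \eqref{eq:zero} and \eqref{eq:resall} give \eqref{eq:prob}.
\end{proof}

\subsection*{B. Proof of the Sharpness Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 1]
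Choose an embedding $\iota:\mathbb S^{m-1}\to K\cap\M$. Since $\G|_\M$ is injective, $2\eps_0:=\min_z\|\G\iota(z)-\G\iota(-z)\|$ is positive. If $d_h<m$, the Borsuk--Ulam theorem gives $z$ with $E_\theta(\iota(z))=E_\theta(\iota(-z))$. These two inputs have the same prediction $u_1^M$, so one of them has error at least $\eps_0$.
\end{proof}

For part 2, we compare parameter counts with the metric entropy of Lipschitz functions, following the method of \cite{KT}. Here $|\cdot|$ is the Euclidean norm.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 2]
\textbf{Step 1: A family of equations.}
Let $H=L^2(\R/2\pi\mathbb Z)$, and identify $P_2H$ isometrically with $\R^5$. Consider the nonlocal parabolic equation
\begin{equation}\label{eq:example}
\partial_tu=\kappa\,\partial_x^2(u-P_2u)+w(P_2u).
\end{equation}
Suppose that $w:\R^5\to\R^5$ is globally Lipschitz, that $w(p)=-p$ for large $|p|$, and that $9\kappa>\operatorname{Lip}w$. Then Theorem~\ref{thm:main} applies, with $\M=\R^5$, $\Pi=P_2$, $\mu=9\kappa$ and $\gamma=\operatorname{Lip}w$.

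The torus $\Theta=\R^3/\mathbb Z^3$ embeds in $\R^4$ as a two-sided hypersurface, so there is a smooth open embedding $\iota:\R^2\times\Theta\to\R^5$. Let $\mathcal L$ be the set of functions $g:\R^2\to\R$ that are $1$-Lipschitz for the maximum norm and vanish outside $[-1,1]^2$. It is convex, and compact in the uniform norm. For $g\in\mathcal L$, use a cutoff to choose a field $w$ as above that is given on $\iota([-2,2]^2\times\Theta)$ by
\[
\dot a=0,\qquad\dot\phi=\frac{(a_1,a_2,g(a))}{100\,\Delta t}.
\]
Write $\G_g$ for the resulting time-$\Delta t$ map on $\R^5$.

Let $K_0\subset\R^5$ be a closed ball of radius $R$ about zero containing $\iota([-1,1]^2\times\Theta)$. Let $K$ be the concentric closed ball of radius $R+2$. Choose $\eps_0\in(0,\frac14)$ with the following property. If $a\in[-1,1]^2$ and $|p'-\iota(a,\phi)|\le3\eps_0$, then $p'=\iota(a',\phi')$, where $a'\in[-2,2]^2$ and each coordinate of $\phi-\phi'$ is within $1/10$ of zero in $\R/\mathbb Z$.

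\medskip\noindent\textbf{Step 2: Trajectories determine $g$.}
Let $g,g'\in\mathcal L$ and $n\ge1$. Suppose that for each $p\in K_0$ there is $p'$ with
\begin{equation}\label{eq:match}
|\G_g^jp-\G_{g'}^jp'|\le3\eps_0\qquad(0\le j\le n).
\end{equation}
We claim that $\|g-g'\|_\infty\le40/n$. Take $p=\iota(a,0)$ with $a\in[-1,1]^2$, and write $p'=\iota(a',\phi')$. Each coordinate of the angular difference moves by a fixed amount of size at most $3/100$ per step, and stays within $1/10$ of $\mathbb Z$. Its lift therefore stays near a single integer, and its total displacement is at most $1/5$. Hence $|a-a'|_\infty\le20/n$ and $|g(a)-g'(a')|\le20/n$. The claim follows because $g'$ is $1$-Lipschitz.

\medskip\noindent\textbf{Step 3: Counting models.}
Group the functions $g$ for which (a) fails according to the architectures of $E_\theta,F_\theta,D_\theta$ and an integer bound on their parameters. Group those for which (b) fails according to the architectures of $F_\theta,D_\theta$ and an integer bound on their parameters and on $\Lambda$. This gives countably many classes. We show that each class is covered by $e^{O(n)}$ sets of diameter at most $40/n$.

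Fix a class and a witnessing parameter vector for each of its members. Since $\sigma$ is globally Lipschitz,
\[
|F_\theta(h)|\le C(1+|h|),\qquad|F_\theta(h)-F_{\theta'}(h')|\le C|h-h'|+C(1+|h|)|\theta-\theta'|,
\]
and similar bounds hold for the other MLPs. So, for $h,h'$ in a fixed bounded set,
\begin{equation}\label{eq:param}
\max_{0\le j\le n}\|D_\theta F_\theta^j(h)-D_{\theta'}F_{\theta'}^j(h')\|\le e^{O(n)}\bigl(|\theta-\theta'|+|h-h'|\bigr).
\end{equation}

For a class of type (a), divide the parameter set into $e^{O(n)}$ cells, within each of which the manifold predictions on $K$ agree to within $\eps_0$ up to time $n$. Two functions whose witnesses share a cell satisfy \eqref{eq:match} with $p'=p$.

For a class of type (b), also choose for each $g$ a continuous encoder $E$ that is $\eps_0$-accurate up to time $n$. Let $L$ be a common Lipschitz constant of the decoders. Accuracy at time zero gives
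\[
|E(p)-E(\tilde p)|\ge\frac1{2L}\qquad\text{whenever }p,\tilde p\in K,\ |p-\tilde p|\ge1 .
\]
For $|p|\le R+1$, the homotopy $E(p+z)-E(p-tz)$, with $|z|=1$ and $0\le t\le1$, therefore never vanishes. It ends at an odd map, which has odd degree by Borsuk's theorem. Consequently,
\begin{equation}\label{eq:open}
E(K)\text{ contains the open ball of radius }1/(2L)\text{ about }E(p)\text{ whenever }|p|\le R+1 .
\end{equation}
This is where $d_h=m$ is used.

Divide the possible pairs $(\theta,E(0))$ into $e^{O(n)}$ cells. Make them so small that, within a cell, $|E(0)-E'(0)|<1/(2L)$ and the left side of \eqref{eq:param} is at most $\eps_0$ when $h=h'$. Let $g,g'$ have witnesses in the same cell, and put
\[
Y=\{p\in K_0:E(p)\in E'(K)\}.
\]
This set is closed, and it contains $0$ by \eqref{eq:open}. If $p\in Y$ and $E(p)=E'(p')$, the triangle inequality gives \eqref{eq:match}. In particular $|p'|\le R+1$, so by \eqref{eq:open} the point $E(p)$ is interior to $E'(K)$. Thus $Y$ is also open in $K_0$, and $Y=K_0$. For both types of class, Step 2 now gives the required cover.

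\medskip\noindent\textbf{Step 4: Baire category.}
Suppose that the closure of some class has an interior point $g_0$ in $\mathcal L$. It then contains $(1-t)g_0+t\mathcal L$ for some $t>0$. Divide $[-1,1]^2$ into $N^2$ equal squares, and place a pyramid of height $1/N$ on any subset of them. This gives $2^{N^2}$ elements of $\mathcal L$ at mutual distance $1/N$. With $N=\lfloor tn/41\rfloor$, the closure of the class contains $2^{N^2}$ functions at mutual distance greater than $40/n$. For large $n$ this contradicts Step 3, whose bound passes to closures.

So every class is nowhere dense. By Baire's theorem, some $g\in\mathcal L$ belongs to none of them. For this $g$, equation \eqref{eq:example} satisfies both (a) and (b).
\end{proof}

\end{document}
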